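# Decode Once: A Short Proof of the Prediction–Consistency–Curvature Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Controllers for high-dimensional observations are often planned in a learned latent space. Levine et al. (2020) bound the resulting suboptimality by three training losses: prediction, consistency, and curvature (PCC). We give a short proof of their bound, with their constants or better, in three steps: **1)** compare the latent rollout with the *encoded true* rollout, **2)** decode once, when the cost is charged, and **3)** if the planner linearizes, add up its Taylor remainders. Each step is one triangle inequality. The published statement omits conditions that its proof uses, and we show by examples that it is false without them. We therefore prove it with explicit hypotheses.

## 1 Introduction

A latent model is useful for control if the action sequences it prefers also do well in the real system. The PCC bound of Levine et al. (2020) quantifies this. It is their Lemma 4, and its core is their Lemma 3, which concerns prediction and consistency.

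The original argument passes through a third system that decodes and re-encodes at every step. That system brings its own control problem and its own consistency loss, which must then be exchanged for the loss used in training. The costs are compared by expanding nested integrals, and curvature is handled by comparing two Bellman operators.

None of these devices is needed. Our contributions are the following. (1) We derive the prediction–consistency bound from two triangle inequalities, gaining a factor of four. (2) We deduce the PCC bound for exact minimizers of the PCC objective. It holds with certainty and needs no nominal trajectory. (3) We treat planners that linearize the dynamics with one more recursion, which also allows latent noise. (4) We give counterexamples to the unqualified statement.

The last point limits what can be proved. We assume the change-of-measure inequality that the original proof uses. For a linearizing planner we also assume Lipschitz and remainder bounds, and we keep a term $\gamma$ that the original proof treats as zero.

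## 2 Problem Formulation

We use the setting of Levine et al. (2020). Observations start at $x_0$ and follow $x_{t+1}\sim P(\cdot|x_t,u_t)$ under an open-loop sequence $U=(u_0,\dots,u_{T-1})$. The costs $c_t$ take values in $[0,c_{\max}]$ and are $c_{\rm lip}$-Lipschitz. As in their Section 3.2, $c_0=0$. Let $U_1^*$ solve

$$\min_U\ J(U):=\mathbb E\Big[c_T(x_T)+\sum_{t<T}c_t(x_t,u_t)\Big].\tag{SOC1}$$

A *model* consists of three Markov kernels: an encoder $E$, latent dynamics $F$, and a decoder $D$. Write $\widehat P=D\circ F\circ E$. The latent rollout is $z_0\sim E(\cdot|x_0)$, $z_{t+1}\sim F(\cdot|z_t,u_t)$. Its costs are $\bar c_t(z,u)=\int c_t(x,u)\,dD(x|z)$, and its expected total cost is $\widehat J(U)$.

**Losses.** Let $\mu$ be the training distribution of $(x,u)$, and put

$$k_3(x,u)=D_{\rm KL}\big(P(\cdot|x,u)\,\|\,\widehat P(\cdot|x,u)\big),$$

$$k_2(x,u)=\mathbb E_{x'\sim P(\cdot|x,u)}\,D_{\rm KL}\big(E(\cdot|x')\,\|\,(F\circ E)(\cdot|x,u)\big).$$

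The prediction loss is $R_3=\mathbb E_\mu k_3$, the consistency loss is $R_2''=\mathbb E_\mu k_2$, and $R_2=3R_3+2R_2''$.

For the curvature loss, the latent dynamics are $z_{t+1}=f(z_t,u_t)+w_t$. Here $f$ is differentiable on $\mathbb R^{n_z}\times\mathbb R^{n_u}$, and $w_t$ is Gaussian noise, possibly zero. Define

$$r(y,\epsilon)=f(y+\epsilon)-\nabla f(y+\epsilon)\,\epsilon-f(y),\qquad R_{\rm LLC}=\mathbb E\,\|r((z,u),\epsilon)\|_2^2,$$

where $(x,u)\sim\mu$, $z\sim E(\cdot|x)$ and $\epsilon\sim\mathcal N(0,\delta^2I)$. This is the version in their Section 4.2 and Appendix A.5. Their Section 3.3 takes the Jacobian at $y$ instead. Our proofs use $R_{\rm LLC}$ only through its nonnegativity and Assumption 2 below, so either version may be used.

**Constants.** Let $\overline U$ be the measure of the action set, or the reciprocal of the smallest action probability of the sampling policy. Let $1/\overline X$ be the smallest nonzero mass of an observation under $\mu$. For $\eta\in(0,1]$, set $\beta=1+\sqrt{2\log(2T/\eta)}$, so that $\beta\ge2$. The constants of Levine et al. are

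$$\lambda_2=2T^2c_{\max}\sqrt{\overline U},\qquad \lambda_{\rm LLC}=\sqrt2\,\max\Big\{\lambda_2,\ T^2c_{\max}c_{\rm lip}\,\beta\sqrt{\overline U\,\overline X}\Big\}.\tag{1}$$

**The bound.** The two latent problems, posed over any class of models, are

$$\min_{U,\widehat P}\ \widehat J(U)+\lambda_2\sqrt{R_2},\tag{SOC2}$$

$$\min_{U,\widehat P}\ \widehat J(U)+\lambda_{\rm LLC}\sqrt{R_2+R_{\rm LLC}}.\tag{SOC-LLC}$$

Write $\widehat U$ for the selected sequence, and evaluate the losses at the selected model. Their Lemma 3 asserts that $J(\widehat U)-J(U_1^*)\le2\lambda_2\sqrt{R_2}$ for (SOC2). Their Lemma 4 asserts that

$$J(\widehat U)-J(U_1^*)\le2\lambda_{\rm LLC}\sqrt{R_2+R_{\rm LLC}}\tag{PCC}$$

with probability $1-\eta$ for a locally-linear control (LLC) solution of (SOC-LLC). It supposes that the nominal trajectory is a $\mathcal N(0,\delta^2I)$ perturbation of the optimal latent trajectory.

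An LLC solution is not formally defined there. It may be an exact minimizer of (SOC-LLC), or a minimizer of the problem linearized at the nominal trajectory. We treat both.

## 3 PCC Bound: An Encoder Perspective

### 3.1 Prediction and Consistency along the True Rollout

The losses are averages over $\mu$, whereas errors are incurred along the controlled trajectory. Given a model, call $U$ *$C$-covered* if its true rollout satisfies

$$\frac1T\sum_{t<T}\mathbb E\,k_i(x_t,u_t)\le C\,\mathbb E_\mu k_i\qquad(i=2,3).$$

**Assumption 1.** Under the selected model, every $U$ is $\overline U$-covered.

This is the change-of-measure inequality in Appendix A.1 of Levine et al., which their later proofs reuse. We need it only for $U_1^*$ and $\widehat U$.

Let $p_t$ and $q_t$ be the laws of $x_t$ and $z_t$. The quantity to track is the distance between $q_t$ and the encoding of $p_t$. It starts at zero and grows by at most one consistency error per step. Decoding then adds a single prediction error. This gives Lemma 1, proved in Appendix A.1.

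**Lemma 1.** *For any model and any $C$-covered $U$,*

$$|J(U)-\widehat J(U)|\le Tc_{\max}\sqrt{C/2}\,\Big(\sqrt{R_3}+(T-1)\sqrt{R_2''}\Big)\le\tfrac12T^2c_{\max}\sqrt{CR_2}.$$

This lemma is all that is needed for exact minimizers.

### 3.2 Curvature along the Optimal Latent Rollout

A nominal trajectory lives in the latent space of a particular model, so we fix the model first, as Shu et al. (2020) do. Let $U^\circ$ minimize $\widehat J$, with latent rollout $y_t^\circ=(z_t^\circ,u_t^\circ)$. The nominal points are $\mathbf y_t=y_t^\circ+\epsilon_t$, where each $\epsilon_t\sim\mathcal N(0,\delta^2I)$ and the family $\epsilon=(\epsilon_t)$ is independent of $(z_0,w)$. The linearized system is

$$\tilde z_0=z_0,\qquad\tilde z_{t+1}=f(\mathbf y_t)+\nabla f(\mathbf y_t)\big((\tilde z_t,u_t)-\mathbf y_t\big)+w_t.$$

Let $\widetilde J(U)$ be its expected cost given $\epsilon$. Put

$$r_t=r(y_t^\circ,\epsilon_t),\qquad\rho_t=\mathbb E\big[\|r_t\|_2\mid\epsilon\big],\qquad\rho=\sqrt{\overline U\,\overline X\,R_{\rm LLC}}.$$

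**Assumption 2** (linearizing planners only).

- (i) Each $\bar c_t$ is $c_{\rm lip}$-Lipschitz in $z$, and $\|\nabla_zf\|_{\rm op}\le1$.
- (ii) $\mathbb E\|r_t\|_2^2\le\rho^2$ for each $t$, and the upper bound $c_{\max}$ is taken to be at least $1$.

Condition (i) supplies the Lipschitz cost-to-go that the original proof asserts. The end of Appendix A.2 shows that their form of this hypothesis also suffices. The moment condition in (ii) follows from their inequality $\sup_y\mathbb E_\epsilon\|r(y,\epsilon)\|_2^2\le\rho^2$.

Running $U^\circ$ through the linearized system gives Lemma 2, proved in Appendix A.2.

**Lemma 2.** *Under Assumption 2(i),*

$$\inf_U\widetilde J(U)\le\min_U\widehat J(U)+c_{\rm lip}S,\qquad\text{where }S=\sum_{t<T}(T-t)\rho_t.$$

### 3.3 Combining the Three Terms

The two lemmas give the main result, proved in Appendix A.3.

**Theorem 1.** *Suppose Assumption 1 holds.*

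**(a)** *Every solution of (SOC2) satisfies $J(\widehat U)-J(U_1^*)\le\frac12\lambda_2\sqrt{R_2}$.*

**(b)** *Every solution of (SOC-LLC) satisfies (PCC), with certainty, for all $\eta$ and $\delta$.*

**(c)** *Suppose Assumption 2 also holds. Let $\widehat U$ minimize $\widetilde J$, and put $\gamma=\widehat J(\widehat U)-\widetilde J(\widehat U)$. For $\eta\ge1/100$, with probability at least $1-\eta$,*

$$J(\widehat U)-J(U_1^*)\le2\lambda_{\rm LLC}\sqrt{R_2+R_{\rm LLC}}+\gamma.$$

*The same holds for any smaller $\eta$ for which*

$$\Pr(\rho_t>\beta\rho)\le\eta/T\quad\text{for all }t.\tag{2}$$

The original proof uses the tail bound (2) for every $\eta$, attributing it to Bernstein's inequality. In its final display it also identifies the linearized optimal value with the latent cost of the returned plan, which amounts to taking $\gamma=0$. With these two premises, part (c) is exactly (PCC). Section 5 shows that neither premise is automatic.

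For finite systems, part (b) needs no coverage assumption once $c_{\rm lip}\ge1/5$ (see Appendix A.4).

**Corollary 1.** *Suppose the observation and action sets are finite, $\mu$ is the $T$-step occupation measure from $x_0$ of a sampling policy with full support, and $c_{\rm lip}\ge1/5$. Then every solution of (SOC-LLC) satisfies (PCC).*

## 4 Relation to Previous Analyses

The statement, the losses, and the use of Pinsker's inequality with a change of measure are taken from Levine et al. (2020). We know of no other proof of their full bound. Shu et al. (2020) prove a decoder-free consistency bound along the true dynamics, which is the closest precedent for Lemma 1. It concerns a proxy cost defined through the encoder, and they cite the original paper for curvature. Cui et al. (2020) prove a discounted policy-improvement bound that has additional reconstruction and reward terms.

Our tools are standard. Lemma 1 is a simulation lemma in the sense of Kearns and Singh (2002); Jiang (2024) discusses the roles of coverage and Lipschitz values in such lemmas. Our first recursion is the usual error recursion for reduced Markov chains (Michel and Siegle, 2024, Theorem 4), applied to the encoder. That direction also appears in arXiv:2612.48136. The recursion behind Lemma 2, and the fact that suboptimality is at most twice the cost error, appear for example in You et al. (2026), who also stress the need for coverage. Coverage conditions and combination-lock examples are familiar from batch reinforcement learning (Chen and Jiang, 2019; Liu et al., 2020).

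Our contribution is to arrange these tools so that the decoder stays outside the recursion. This removes the intermediate control problem, its consistency loss, and the conversion between losses. It also shows that the prediction term needs only a factor $T$, rather than $T^2$.

## 5 Ablating the Assumptions

The following examples are not used in the proof of Theorem 1.

**Without coverage.** Take actions $\{0,1\}$ and observations $o_0=x_0,o_1,\dots,o_T$, *safe*, *stuck* and *goal*. For $t<T$, action $1$ moves $o_t$ to $o_{t+1}$. Action $0$ moves $o_0$ to *safe*, and moves $o_1,\dots,o_{T-1}$ to *stuck*. All other observations are absorbing.

The only cost is terminal: $0$ at *goal*, $1/2$ at *safe*, and $1$ elsewhere. Thus $J(U)=1/2$ if $u_0=0$, and $J(U)=1$ otherwise. Let $\mu$ be the occupation measure of the uniform policy, so $\overline U=2$. Place the observations far enough apart on the real line that $c_{\rm lip}\beta\sqrt{\overline X}\le2$. Then $\lambda_{\rm LLC}=\sqrt2\lambda_2=4T^2$.

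Consider the noiseless model whose encoder is the identity and whose $f$ is a polynomial interpolating the true transitions. Its decoder fixes every observation except $o_T$, which it sends to *goal* with probability $7/8$ and to itself otherwise. Then

$$R_2''=0,\qquad R_3=\frac{\log8}{T2^T},\qquad\widehat J(1,\dots,1)=\tfrac18,$$

and $R_{\rm LLC}\to0$ as $\delta\to0$. For large $T$ and then small $\delta$, both latent objectives are below $1/4$ at this model and sequence.

Over any class containing this model, a solution of either problem therefore has penalty below $1/4$. Its claimed suboptimality is below $1/2$.

On the other hand, a sequence with $u_0=0$ is $4$-covered under every model, because the uniform policy visits its time-$t$ pair with probability at least $1/4$. By Lemma 1 its objective is at least $J(U)=1/2$. So every solution has $u_0=1$ and suboptimality exactly $1/2$. Both published bounds fail.

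**Without $\gamma$.** Take $T=1$, actions in $[-1,1]$, and observations in $\mathbb R^2$. Let $\mu$ draw a uniform action at $x_0$, so $\overline U=2$ and $\overline X=1$. Let $E$ and $D$ be the identity. For $\theta\in\{0,2\}$, let the true and latent dynamics both be

$$f(z,u)=\big(u,\ (1-\theta)u^2\big),$$

without noise. The terminal cost is $1+x^{(2)}+\theta\min\{(x^{(1)})^2,1\}$, clipped to $[0,4]$.

Then $J(u)=\widehat J(u)=1+u^2$, $R_2=0$ and $R_{\rm LLC}=3\delta^4$. Assumptions 1 and 2 hold with $c_{\max}=4$ and $c_{\rm lip}=5$, and the right side of (PCC) is $80\sqrt3\,\beta\delta^2$. The nominal action is $v\sim\mathcal N(0,\delta^2)$. When $|v|\le1/3$ the clipping is inactive, and

$$\widetilde J(u)=1+\theta u^2+(1-\theta)(2vu-v^2).$$

For $\theta=0$, the minimizer is $-\operatorname{sign}v$, with suboptimality $1$. Hence (PCC) fails with probability tending to one as $\delta\to0$.

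**Without the tail condition.** For $\theta=2$, the minimizer is $v/2$, its suboptimality is $v^2/4$, and $\gamma=-v^2/4\le0$. As $\delta\to0$, the probability that (PCC) fails tends to

$$\Pr\big(g^2>320\sqrt3\,\beta\big)=e^{-\Theta(\beta)},\qquad g\sim\mathcal N(0,1).$$

This exceeds $\eta=2e^{-(\beta-1)^2/2}$ when $\eta$ is small enough.

**Without a Lipschitz latent cost.** Keep $\theta=2$, but use the encoder $x\mapsto\kappa x$, the decoder $z\mapsto z/\kappa$, and latent dynamics $\kappa f$. The plan and its suboptimality are unchanged, while the right side of (PCC) is multiplied by $\kappa$. Letting $\kappa\to0$ shows that a Lipschitz observation cost is not enough.

## 6 Conclusion

The PCC bound follows from tracking the encoded true rollout, decoding once, and summing Taylor remainders. Prediction and consistency alone control any planner that solves the latent problem exactly. Curvature enters when the planner linearizes, and then the gap $\gamma$ between the latent and linearized costs of its plan matters too. Controlling $\gamma$ through the training loss for a damped planner, such as that of Roulet et al. (2019), is a natural next step.

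## A Technical Proofs

### A.1 Proof of Lemma 1

For probability measures, write $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$. We use three standard facts:

- Markov kernels do not increase this distance.
- If $0\le c\le c_{\max}$, then $|\int c\,d\nu-\int c\,d\nu'|\le c_{\max}\|\nu-\nu'\|$.
- Pinsker's inequality: $\|\nu-\nu'\|\le\sqrt{D_{\rm KL}(\nu\|\nu')/2}$.

Let $P_t$ and $F_t$ be the kernels at action $u_t$, acting on measures from the left. Then $p_{t+1}=P_tp_t$, $q_{t+1}=F_tq_t$ and $q_0=Ep_0$. Define the one-step errors

$$a_t=\|p_{t+1}-DF_tEp_t\|,\qquad b_t=\|Ep_{t+1}-F_tEp_t\|.$$

Inserting $F_tEp_t$ and $DF_tEp_t$, respectively, gives

$$\|Ep_{t+1}-q_{t+1}\|\le b_t+\|Ep_t-q_t\|,$$

$$\|p_{t+1}-Dq_{t+1}\|\le a_t+\|Ep_t-q_t\|.$$

Hence $\|p_{t+1}-Dq_{t+1}\|\le a_t+\sum_{s<t}b_s$. The expected latent cost at time $t$ is the integral of $c_t$ against $Dq_t$. Since $c_0=0$,

$$|J(U)-\widehat J(U)|\le c_{\max}\Big(\sum_{t<T}a_t+(T-1)\sum_{t<T}b_t\Big).\tag{3}$$

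The signed measures defining $a_t$ and $b_t$ are the expectations, along the true rollout, of

$$P(\cdot|x_t,u_t)-\widehat P(\cdot|x_t,u_t)\qquad\text{and}\qquad E(\cdot|x_{t+1})-(F\circ E)(\cdot|x_t,u_t).$$

By Jensen and Pinsker, $a_t^2\le\frac12\mathbb E\,k_3(x_t,u_t)$ and $b_t^2\le\frac12\mathbb E\,k_2(x_t,u_t)$. Cauchy–Schwarz and coverage then give

$$\sum_{t<T}a_t\le T\sqrt{CR_3/2},\qquad\sum_{t<T}b_t\le T\sqrt{CR_2''/2}.$$

Substituting in (3) proves the first inequality. The second follows from Cauchy–Schwarz:

$$\sqrt{R_3}+(T-1)\sqrt{R_2''}\le\sqrt{\tfrac13+\tfrac12(T-1)^2}\,\sqrt{R_2}\le T\sqrt{R_2/2}.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Run $U^\circ$ in the latent and linearized systems with the same $z_0$ and the same noise. The difference $e_t=\tilde z_t-z_t^\circ$ satisfies

$$e_0=0,\qquad e_{t+1}=\nabla_zf(\mathbf y_t)\,e_t+r_t.$$

Thus $\|e_t\|_2\le\sum_{s<t}\|r_s\|_2$, and the total costs differ by at most $c_{\rm lip}\sum_{t<T}(T-t)\|r_t\|_2$. Taking expectations given $\epsilon$ yields $\widetilde J(U^\circ)\le\widehat J(U^\circ)+c_{\rm lip}S$. $\blacksquare$

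*The variant in the original appendix.* There the latent rollout is deterministic, and the optimal value $V_t$ is taken to be $(T-t+1)c_{\rm lip}$-Lipschitz. The nominal point is redrawn around the current state and its optimal action. Following those optimal actions in the linearized system gives $\tilde z_{t+1}=f(\tilde z_t,u_t)+r_t$, where now $r_t=r((\tilde z_t,u_t),\epsilon_t)$. Therefore

$$\bar c_t(\tilde z_t,u_t)+V_{t+1}(\tilde z_{t+1})\le V_t(\tilde z_t)+(T-t)c_{\rm lip}\|r_t\|_2.$$

Summing over $t$ proves Lemma 2 in that setting, without Assumption 2(i). Their uniform remainder bound gives $\mathbb E\|r_t\|_2^2\le\rho^2$, so the next proof applies unchanged.

### A.3 Proof of Theorem 1

We may assume that the losses in each bound are finite. Apply Lemma 1 with $C=\overline U$ to $\widehat U$ and to $U_1^*$. Since $\widehat J(U_1^*)\ge\inf\widehat J$, any $\widehat U$ satisfies

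$$J(\widehat U)-J(U_1^*)\le\tfrac12\lambda_2\sqrt{R_2}+\big(\widehat J(\widehat U)-\inf\widehat J\,\big).\tag{4}$$

**Parts (a) and (b).** Neither penalty depends on $U$. A solution therefore minimizes $\widehat J$ for its own model, and the last term of (4) is zero. This proves (a). It also proves (b), because $\lambda_2\le\lambda_{\rm LLC}$.

**Part (c).** We have $\widehat J(\widehat U)=\inf\widetilde J+\gamma$. By Lemma 2, the last term of (4) is at most $c_{\rm lip}S+\gamma$. We claim that, with probability at least $1-\eta$,

$$S\le\tfrac83\,T^2\beta\rho.\tag{5}$$

Under (2), this follows from a union bound and $\sum_{t<T}(T-t)\le T^2$.

Suppose instead that $\eta\ge1/100$. Jensen and Minkowski give $(\mathbb ES^2)^{1/2}\le T^2\rho$. By Markov's inequality, $S\le T^2\rho/\sqrt\eta$ with probability at least $1-\eta$. If $\eta\ge1/25$, then $1/\sqrt\eta\le5\le\frac83\beta$. Otherwise $\beta\ge1+\sqrt{2\log50}>\frac{15}4$, so $1/\sqrt\eta\le10\le\frac83\beta$. This proves (5).

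Combining (1), (4), (5) and $c_{\max}\ge1$,

$$J(\widehat U)-J(U_1^*)-\gamma\le\frac{\lambda_{\rm LLC}}{\sqrt2}\Big(\tfrac12\sqrt{R_2}+\tfrac83\sqrt{R_{\rm LLC}}\Big)\le2\lambda_{\rm LLC}\sqrt{R_2+R_{\rm LLC}}.$$

The last step is Cauchy–Schwarz with $\frac14+\frac{64}9<8$. $\blacksquare$

### A.4 Proof of Corollary 1

Every pair $(x,u)$ reachable before time $T$ has $\mu$-mass at least $1/(\overline U\,\overline X)$. Hence every sequence is $\overline U\,\overline X$-covered. As in part (b), $\widehat U$ minimizes $\widehat J$, so Lemma 1 gives

$$J(\widehat U)-J(U_1^*)\le T^2c_{\max}\sqrt{\overline U\,\overline X\,R_2}.$$

By (1), this is at most $2\lambda_{\rm LLC}\sqrt{R_2}$, because $2\sqrt2\,c_{\rm lip}\beta\ge4\sqrt2/5>1$. $\blacksquare$
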